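\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\spn}{\mathrm{sp}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}

\title{Global Optimality in Markov Decision Processes\\ with the Long-Run CVaR Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The long-run CVaR of a Markov decision process (MDP) is the time average of the conditional values at risk of its one-period costs. For ergodic MDPs, Xia and Glynn obtained a Bellman local optimality equation and an algorithm that converges to a local optimum among stationary policies. We make both results global, over all history-dependent policies. For every finite MDP, with no ergodicity assumption, we establish Bellman equations that give a necessary and sufficient condition for optimality and yield an optimal deterministic Markov policy. For ergodic MDPs with a fixed number $S$ of states, an algorithm of value iteration type finds a globally $\epsilon$-optimal periodic policy in $\epsilon^{-S/2-O(1)}$ operations. For uniformly mixing MDPs of any size, it needs $\epsilon^{-O(\log(1/\epsilon))}$ operations times a polynomial in the size. These rates are optimal under the strong exponential time hypothesis and the exponential time hypothesis, respectively. The tolerance cannot be removed: it is undecidable whether the best stationary policy is globally optimal, even if all transition probabilities are positive.
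\end{abstract}

\section{Introduction}\label{sec:intro}

Markov decision processes (MDPs) with an expected average cost have a complete theory \cite{Puterman}. A Bellman equation characterizes optimality, and iterative algorithms reach the global optimum. When a risk measure replaces the expectation, both facts have to be examined again.

A standard measure of tail risk is the conditional value at risk (CVaR). Rockafellar and Uryasev \cite{RU} expressed it as a minimum of expectations over a threshold, and B\"auerle and Ott \cite{BO} used this to minimize the CVaR of an accumulated cost. Xia and Glynn \cite{XG} proposed the long-run CVaR, which averages the risks of the individual periods; see also the journal version \cite{XZG}. They consider stationary policies and assume that all of them are ergodic. Their main results are a Bellman \emph{local} optimality equation, which is not sufficient for global optimality, and the convergence of policy iteration to a local optimum. Wang et al.\ \cite{Wang} give a learning algorithm, again with a local guarantee.

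The best \emph{stationary} policy can be found by solving one standard MDP per threshold \cite[Lemma 2]{XG}. Khojaste et al.\ \cite{Khojaste} develop an exact search over a single threshold for cyclic models. For the \emph{maximization} of long-run CVaR in aperiodic unichain MDPs, Xia, Yu and Glynn \cite{XYG} prove that stationary policies are optimal among all policies. Minimization is different. CVaR is concave in the distribution, so it can pay to keep the distribution oscillating. In the two-state example of Section~\ref{sec:example}, every stationary policy has value $1$ and the optimum is $0.68$. No search over a single threshold can find this optimum.

In this paper we solve the minimization problem over all policies. There are three contributions.

First, we establish Bellman \emph{global} optimality equations for every finite MDP, including multichain and periodic ones (Theorem~\ref{thm:bellman}). For an ergodic stationary policy, the local equation of \cite{XG} is the first member of a family of inequalities that is necessary and sufficient for global optimality (Theorem~\ref{thm:test}).

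Second, we give a globally convergent algorithm with explicit complexity (Theorems~\ref{thm:algo} and~\ref{thm:multi}).

Third, we show that these guarantees are essentially the best possible for ergodic MDPs. Exact optimality is undecidable (Theorem~\ref{thm:undec}). Under standard hypotheses, the best exponent of $1/\epsilon$ for $S$ states lies between $S/2-3$ and $S/2+1/2$, and our quasi-polynomial rate for mixing MDPs is optimal (Theorem~\ref{thm:lower}).

Several ideas come from other fields. Using the state distribution as the state is standard in mean-field control \cite{Bauerle}, where average-cost equations are known under minorization or contraction conditions \cite{BK}. Representing a concave value function by a set of vectors is due to Smallwood and Sondik \cite{SS}. We prune these sets using the kernels of \cite{AHV,AFM}. Quasi-polynomial planning from short windows, with a matching lower bound, appears in \cite{GMR} for observable POMDPs.

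Our hardness results are closest to work on blind MDPs, whose state is never observed. Their average value cannot be approximated in general \cite{MHC}. In the ergodic case it can be approximated, but the exact problem is undecidable \cite{CLSZ}. The main new steps here are a horizon-independent error bound for all finite MDPs (Lemma~\ref{lem:dev}), an exact simulation of blind control by a fully observed CVaR problem (Lemma~\ref{lem:sim}), and the reduction that gives the exponent $S/2$ (Lemma~\ref{lem:sum}).

Section~\ref{sec:model} states the problem and Section~\ref{sec:main} proves the main results. Extensions, an example and open questions follow in Sections~\ref{sec:ext}--\ref{sec:concl}. The arguments for multichain MDPs are in the Appendix.

\section{Problem Formulation}\label{sec:model}

An MDP has a state space $\mathcal S$ of size $S$, an action space $\mathcal A$ of size $A$, transition probabilities $p(j|i,a)$ and costs $c(i,a)$. After an affine change of scale, the set $\mathbb C$ of cost values lies in $[0,1]$. Distributions are row vectors and functions of the state are column vectors. We write $\spn(g)=\max g-\min g$.

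Let $\mathcal U$ be the set of history-dependent randomized policies, and let $\mathcal D_0$ be the set of deterministic rules $d:\mathcal S\to\mathcal A$. A rule or stationary policy $d$ has transition matrix $P^d$. Given a policy and an initial law, $X_t$ and $A_t$ denote the state and action at time $t$, $\mu_t$ is the law of $X_t$, and $C_t=c(X_t,A_t)$.

Fix $\alpha\in(0,1)$ and put $R=1/(1-\alpha)$. The pseudo cost of \cite{XG} is
\[
\tilde c(y,i,a)=y+R[c(i,a)-y]^+,\qquad y\in[0,1].
\]
It takes values in $[0,R]$ and is $R$-Lipschitz in $y$. We take CVaR to be the mean of the upper $1-\alpha$ tail, splitting an atom if necessary. By \cite{RU},
\begin{equation}\label{eq:RU}
\CVaR(C_t)=\min_{y\in\mathbb C}\E\,\tilde c(y,X_t,A_t),
\end{equation}
and the $\alpha$-quantile $\VaR(C_t)$ is a minimizer. For an initial law $\nu$, the criterion and its optimal value are
\[
\CVaR^u(\nu)=\limsup_{n\to\infty}\frac1n\sum_{t<n}\CVaR(C_t),
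\qquad
\rho(\nu)=\inf_{u\in\mathcal U}\CVaR^u(\nu).
\]
A policy is \emph{globally optimal} from $\nu$ if it attains $\rho(\nu)$. We also need the finite-horizon value and the one-period risk,
\[
V_n(\nu)=\inf_{u\in\mathcal U}\sum_{t<n}\CVaR(C_t),
\qquad
r(\mu,d)=\min_{y\in\mathbb C}\sum_i\mu(i)\tilde c(y,i,d(i)).
\]

A stationary policy $d$ is \emph{ergodic} if $P^d$ is irreducible and aperiodic. Its stationary state law is then denoted by $\pi^d$. Its criterion equals the CVaR of the steady-state cost, written $\CVaR^d$, and the corresponding quantile is $\VaR^d$. Its potential $g^d$ is a solution of the Poisson equation
\[
g^d(i)+\CVaR^d=\sum_a d(i,a)\tilde c(\VaR^d,i,a)+(P^dg^d)(i),
\]
where $d(i,a)$ is the probability of action $a$ in state $i$.

\section{Main Results}\label{sec:main}

The starting point is to give each period its own threshold. For $y\in\mathbb C$, define
\[
(T_yg)(i)=\min_a\Big\{\tilde c(y,i,a)+\sum_jp(j|i,a)g(j)\Big\}.
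\]
For a word $w=(y_0,\dots,y_{n-1})$, put $T_w=T_{y_0}\cdots T_{y_{n-1}}$. Backward induction gives
\begin{equation}\label{eq:DP}
\nu T_wg=\min_{u\in\mathcal U}\E\Big[\sum_{t<n}\tilde c(y_t,X_t,A_t)+g(X_n)\Big].
\end{equation}
The minimizing actions form $n$ rules in $\mathcal D_0$ that attain \eqref{eq:DP} for every $\nu$. We call them the \emph{greedy rules} of $T_wg$. For a finite set $G$ of vectors, let
\[
F_G(\mu)=\min_{g\in G}\mu g,\qquad
\mathcal TG=\{T_yg:y\in\mathbb C,\ g\in G\},\qquad
\Gamma_n=\mathcal T^n\{0\}.
\]

\begin{lemma}\label{lem:rec}
We have $V_n=F_{\Gamma_n}$. For every finite $G$,
\begin{equation}\label{eq:rec}
F_{\mathcal TG}(\mu)=\min_{d\in\mathcal D_0}\{r(\mu,d)+F_G(\mu P^d)\}.
\end{equation}
Along every policy,
\begin{equation}\label{eq:along}
V_{n+1}(\mu_t)\le\CVaR(C_t)+V_n(\mu_{t+1}),
\qquad
V_n(\mu_t)\le\sum_{s=t}^{t+n-1}\CVaR(C_s).
\end{equation}
\end{lemma}

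\begin{proof}
Insert \eqref{eq:RU} into the definition of $V_n$, exchange the two minimizations, and use \eqref{eq:DP}. This gives $V_n=F_{\Gamma_n}$. Minimizing the identity
\[
\mu T_yg=\min_{d\in\mathcal D_0}\Big\{\sum_i\mu(i)\tilde c(y,i,d(i))+\mu P^dg\Big\}
\]
over $y$ and $g$ gives \eqref{eq:rec}. Every policy satisfies $\mu_tT_yg\le\E\,\tilde c(y,X_t,A_t)+\mu_{t+1}g$. Minimizing over $y$ and $g\in\Gamma_n$ gives the first inequality in \eqref{eq:along}, and iteration gives the second.
\end{proof}

The optimality equations below need no assumption. The sharp complexity bounds use the following one.

\begin{assumption}\label{ass}
There is $H\ge1$ such that $\spn(g)\le H$ for all $n$ and all $g\in\Gamma_n$.
\end{assumption}

The next lemma shows that this is weaker than the ergodicity assumed in \cite{XG}. Let $\gamma$ be the largest total variation distance between two transition laws $p(\cdot|i,a)$ and $p(\cdot|j,b)$.

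\begin{lemma}\label{lem:span}
If some stationary policy $d$ is ergodic, so that all entries of some power $(P^d)^m$ are at least $\delta>0$, then Assumption~\ref{ass} holds with $H=mR/\delta$. If $\gamma<1$, it holds with $H=R/(1-\gamma)$, and
\begin{equation}\label{eq:contr}
\spn(T_yg-T_{y'}g')\le2R|y-y'|+\gamma\,\spn(g-g').
\end{equation}
\end{lemma}

\begin{proof}
For a word $w$ of length $m$, using $d$ in \eqref{eq:DP} gives
\[
\min g\le T_wg\le mR+\delta\min g+(1-\delta)\max g.
\]
Thus $\spn(T_wg)\le mR+(1-\delta)\spn(g)$. Vectors in $\Gamma_n$ with $n<m$ have span at most $mR$, so the first claim follows by induction.

For any states $i,j$, the minimizing actions provide $a,b$ with
\begin{align*}
(T_yg-T_{y'}g')(i)&\le R|y-y'|+p(\cdot|i,a)(g-g'),\\
(T_yg-T_{y'}g')(j)&\ge-R|y-y'|+p(\cdot|j,b)(g-g').
\end{align*}
Subtraction proves \eqref{eq:contr}. Taking $y'=y$ and $g'=0$ gives $\spn(T_yg)\le R+\gamma\,\spn(g)$, and induction applies again.
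\end{proof}

The following estimate is the basis of the optimality equations.

\begin{lemma}\label{lem:dev}
For every finite MDP there is $B<\infty$ such that
\[
|V_n(\nu)-n\rho(\nu)|\le B\qquad\text{for all $n$ and $\nu$.}
\]
Under Assumption~\ref{ass}, $\rho$ is constant and we may take $B=H$.
\end{lemma}

\begin{proof}
Suppose Assumption~\ref{ass} holds. Let $m_n$ be the smallest entry of any vector in $\Gamma_n$, and let $g\in\Gamma_n$ have this entry. Then $m_n\le V_n\le m_n+H$. By \eqref{eq:along}, every policy incurs a total CVaR of at least $m_n$ in each block of $n$ periods. Repeating the greedy rules of $g$ incurs at most $\max g\le m_n+H$ per block. Hence $n\rho(\nu)$ also lies in $[m_n,m_n+H]$, which proves the second statement. The general case is proved in the Appendix.
\end{proof}

Define the bounded function $h(\mu)=\liminf_n\{V_n(\mu)-n\rho(\mu)\}$, and put
\[
\mathcal D(\mu)=\{d\in\mathcal D_0:\rho(\mu P^d)=\rho(\mu)\}.
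\]

\begin{theorem}\label{thm:bellman}
In every finite MDP, $(\rho,h)$ solves the Bellman global optimality equations
\begin{align}
\rho(\mu)&=\min_{d\in\mathcal D_0}\rho(\mu P^d),\label{eq:B1}\\
\rho(\mu)+h(\mu)&=\min_{d\in\mathcal D(\mu)}\{r(\mu,d)+h(\mu P^d)\}.\label{eq:B2}
\end{align}
Moreover, the following statements hold.
\begin{enumerate}
\item[(a)] A policy $u\in\mathcal U$ is globally optimal from $\nu$ if and only if $\rho(\mu_t)=\rho(\nu)$ for all $t$ and $\frac1n\sum_{t<n}\Delta_t\to0$, where
\[
\Delta_t=\CVaR(C_t)+h(\mu_{t+1})-h(\mu_t)-\rho(\nu).
\]
\item[(b)] Choosing a minimizer of \eqref{eq:B2} at each $\mu_t$ gives a globally optimal deterministic Markov policy. It satisfies $\sum_{t<n}\CVaR(C_t)\le V_n(\nu)+3B$ for all $n$.
\item[(c)] If a constant $\rho'$ and a bounded $h'$ solve \eqref{eq:B2} with the minimum taken over $\mathcal D_0$, then $\rho\equiv\rho'$.
\end{enumerate}
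\end{theorem}

\begin{proof}
By Lemma~\ref{lem:rec}, $V_{n+1}(\mu)=\min_d\{r(\mu,d)+V_n(\mu P^d)\}$. Dividing by $n$ and using Lemma~\ref{lem:dev} gives \eqref{eq:B1}. With $h_n=V_n-n\rho$, the same recursion reads
\[
\rho(\mu)+h_{n+1}(\mu)=\min_{d\in\mathcal D_0}\big\{r(\mu,d)+h_n(\mu P^d)+n[\rho(\mu P^d)-\rho(\mu)]\big\}.
\]
Fix $\mu$. Since $|h_n|\le B$ and $\mathcal D_0$ is finite, all minimizers lie in $\mathcal D(\mu)$ for large $n$. A lower limit commutes with a finite minimum, so \eqref{eq:B2} follows.

(a) By \eqref{eq:along} and Lemma~\ref{lem:dev}, $\rho(\mu_t)$ is nondecreasing and is at most $\CVaR^u(\nu)$. It must therefore be constant if $u$ is optimal. Whenever it is constant, the first inequality in \eqref{eq:along} gives $\Delta_t\ge0$. The claim now follows from the identity
\begin{equation}\label{eq:diff}
\sum_{t<n}\CVaR(C_t)-n\rho(\nu)=\sum_{t<n}\Delta_t+h(\nu)-h(\mu_n).
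\end{equation}

(b) This policy keeps $\rho(\mu_t)$ constant and has $\Delta_t=0$. Apply \eqref{eq:diff} and Lemma~\ref{lem:dev}.

(c) Induction with the recursion for $V_n$ gives $|V_n-n\rho'-h'|\le\sup|h'|$.
\end{proof}

For a stationary policy, global optimality can be expressed through its own potential. This shows exactly what the local equation leaves out.

\begin{theorem}\label{thm:test}
An ergodic stationary policy $d$ is globally optimal if and only if
\begin{equation}\label{eq:test}
\pi^dT_wg^d\ge n\,\CVaR^d+\pi^dg^d
\qquad\text{for all $n\ge1$ and $w\in\mathbb C^n$.}
\end{equation}
Every word that violates \eqref{eq:test} yields a strictly better periodic policy.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:span} and~\ref{lem:dev}, $\rho$ is constant. Since $T_wg^d\le T_w0+\max g^d$, condition \eqref{eq:test} implies $V_n(\pi^d)\ge n\,\CVaR^d-\spn(g^d)$. Hence $\rho\ge\CVaR^d$.

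Conversely, suppose that $f=T_wg^d-g^d-n\,\CVaR^d$ satisfies $\pi^df=-2\kappa<0$. Choose $N$ such that $(P^d)^Nf\le-\kappa$ in every coordinate. Consider a block of $N$ steps of $d$ followed by the greedy rules of $T_wg^d$. Suppose it starts with law $\mu$ and ends with law $\mu'$. By \eqref{eq:RU}, \eqref{eq:DP} and the Poisson equation, its total CVaR is at most
\[
(N+n)\CVaR^d+\mu(P^d)^Nf+\mu g^d-\mu'g^d.
\]
Repeating the block gives a long-run value of at most $\CVaR^d-\kappa/(N+n)$.
\end{proof}

\noindent\textbf{Remark 1.} For $y=\VaR^d$ we always have $T_yg^d\le g^d+\CVaR^d$. As $\pi^d>0$, condition \eqref{eq:test} for the one-letter word $y$ says that equality holds. This is the Bellman local optimality equation of \cite{XG}.
\medskip

We now turn to computation. The set $\Gamma_n$ may grow exponentially, so Algorithm~\ref{algo} prunes it in every iteration.

\begin{algorithm}[htbp]
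\caption{Global minimization of long-run CVaR with tolerance $\epsilon\in(0,1)$.}\label{algo}
\begin{algorithmic}[1]
\State Set $n=\lceil4H/\epsilon\rceil$ and $G_0=\{0\}$.
\For{$l=1,\dots,n$}
\State Compute $\mathcal TG_{l-1}$, recording the parent and greedy rule of each vector.
\State Choose $G_l\subseteq\mathcal TG_{l-1}$ with $F_{G_l}(\mu)\le F_{\mathcal TG_{l-1}}(\mu)+\epsilon/2$ for all laws $\mu$.
\EndFor
\State Choose $g\in G_n$ minimizing $\max g$, and set $\hat\rho=(\max g)/n$.
\State \Return $\hat\rho$ and the policy $\hat u$ that repeats the $n$ greedy rules of $g$.
\end{algorithmic}
\end{algorithm}

One pruning method uses the following result \cite[Theorem 1.1]{AFM}. Fix a dimension $S\ge3$ and $\eta>0$. Given $N$ points and $\delta\in(0,1)$, one can find $O(\delta^{-(S-1)/2})$ of them whose width in every direction is at least $1-\delta$ times that of the whole set. Such a subset is called a $\delta$-kernel. Finding it takes $O(N\log(1/\delta)+\delta^{-(S-1)/2-\eta})$ operations. All our upper bounds count arithmetic operations.

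\begin{theorem}\label{thm:algo}
Under Assumption~\ref{ass}, Algorithm~\ref{algo} returns a deterministic policy of period $\lceil4H/\epsilon\rceil$ such that, for every $\nu$,
\[
\rho\le\CVaR^{\hat u}(\nu)\le\hat\rho\le\rho+\epsilon.
\]
It can be implemented with the following numbers of operations.
\begin{enumerate}
\item[(a)] For fixed $S\ge3$ and any fixed $\eta>0$: $O\big(A^2(H/\epsilon)^{(S+1)/2+\eta}\big)$.
\item[(b)] For any $S$, if $\gamma<1$ and $H=R/(1-\gamma)$:
\[
(SA)^{O(1)}\exp\Big(O\Big(\frac{\log^2(8H/\epsilon)}{1-\gamma}\Big)\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We have $G_l\subseteq\Gamma_l$, and induction with \eqref{eq:rec} gives $F_{G_l}\le V_l+l\epsilon/2$. Each block of $\hat u$ has total CVaR at most $\max g$. By Lemma~\ref{lem:dev},
\[
\max g\le F_{G_n}(\nu)+H\le n\rho+2H+n\epsilon/2\le n(\rho+\epsilon).
\]
It remains to implement the pruning step.

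(a) Let $M$ be the least value of $\max g$ over $\mathcal TG_{l-1}$. Delete every vector with $\min g>M$, which leaves $F$ unchanged. The remaining vectors have entries in $[M-H,M+H]$. For each law $\mu$, the values $\mu g$ therefore lie in an interval of length $2H$. Passing to an $\epsilon/(4H)$-kernel shortens their range by at most $\epsilon/2$, so it raises their minimum by at most $\epsilon/2$. Thus $|G_l|=O((H/\epsilon)^{(S-1)/2})$. Each vector has at most $SA$ successors, each computed in $O(S^2A)$ operations. Summing over the $n$ iterations proves (a).

(b) Scan $\mathcal TG_{l-1}$ in increasing order of the first coordinate. Keep $g$ unless a previously kept $g'$ satisfies $g'\le g+\epsilon/2$. This is a valid pruning. If $g'$ is kept before $g$, then $g'-g$ is nonpositive in the first coordinate and exceeds $\epsilon/2$ in another. Hence $\spn(g-g')>\epsilon/2$.

Divide $[0,1]$ into $\lceil8H/\epsilon\rceil$ equal cells, and let $L=\lceil\ln(8H/\epsilon)/(1-\gamma)\rceil$. Suppose that two words $w,w'$ of length $l$ have their letters in the same cells at each of the first $\min(l,L)$ positions. Iterating \eqref{eq:contr} gives
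\[
\spn(T_w0-T_{w'}0)\le\frac{2R}{1-\gamma}\cdot\frac{\epsilon}{8H}+2H\gamma^L\le\frac\epsilon2.
\]
So $|G_l|\le\lceil8H/\epsilon\rceil^L$. The total work is polynomial in this number, $n$, $S$ and $A$.
\end{proof}

\noindent\textbf{Remark 2.} In the setting of \cite{XG}, one can also compute the best stationary policy and return it whenever its value is at most $\hat\rho$. The output is then at least as good as every local optimum found in \cite{XG}, for every $\epsilon$.
\medskip

The rest of this section shows that Theorem~\ref{thm:algo} cannot be improved substantially. From now on $\alpha$ is any fixed rational number in $(0,1)$, and all inputs are rational. The idea is that all trajectories share the threshold at time $t$. We can use this threshold to force them to take the same action, as if the state were hidden.

A \emph{blind system} consists of a finite set $Q$, a positive law $z_0$ on $Q$, a number $0<\theta\le(1-\alpha)/2$, and $K$ letters. Letter $a\in\{1,\dots,K\}$ has a stochastic matrix $M_a$ and a cost vector $\ell_a\in[-1,1]^Q$. For a sequence $\mathbf a=(a_t)$, define
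\[
z_{t+1}=(1-\theta)z_tM_{a_t}+\theta z_0,
\qquad
\Phi(\mathbf a)=\limsup_n\frac1n\sum_{t<n}z_t\ell_{a_t}.
\]

\begin{lemma}\label{lem:sim}
Put $\kappa=\alpha\theta^2/(32K)$. From a blind system one can construct, in polynomial time, an MDP with $|Q|+2$ states and $K$ actions such that
\begin{equation}\label{eq:sim}
\rho=\tfrac34R\theta+\kappa(1-\theta)\inf_{\mathbf a}\Phi(\mathbf a).
\end{equation}
All its stationary policies are ergodic, and $\gamma\le1-\theta/4$. If all $M_a$ are positive, so are all transition probabilities. The policy that always uses $a$ has value $\frac34R\theta+\kappa(1-\theta)\Phi(a,a,\dots)$, and one of these $K$ policies is optimal among stationary policies.
\end{lemma}

\begin{proof}
Define
\[
y(a)=\frac{\theta a}{8K},\qquad
\omega=\frac{1-R\theta}{1-\theta}\in[\tfrac12,1],\qquad
q(i,a)=\frac12+\frac{2}{R\theta}\big(\kappa\ell_a(i)-\omega y(a)\big).
\]
Since $\kappa\le\theta/16$ and $y(a)\le\theta/8$, we have $q(i,a)\in[\frac18,\frac78]$.

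The states are $Q\cup\{\star,\circ\}$. In $i\in Q$, action $a$ costs $y(a)$. It leads to $j\in Q$ with probability $(1-\theta)M_a(i,j)$, to $\star$ with probability $\theta q(i,a)$, and otherwise to $\circ$. The states $\star$ and $\circ$ cost $1$ and $\frac12$, respectively. From either one, under any action, the next state has law
\[
\nu=(1-\theta)z_0+\tfrac\theta2(\delta_\star+\delta_\circ).
\]
Every transition law puts mass at least $\theta/8$ on each of $\star$ and $\circ$, and $\nu$ is positive. This proves the claims on ergodicity, $\gamma$ and positivity.

Since $\rho$ is constant, we may start from $\nu$. Then $\Prob(X_t\in Q)=1-\theta>\alpha$ for all $t$ and all policies. Thus $\VaR(C_t)$ is always one of the numbers $y(a)$. Put
\[
\phi(a,b)=\omega[y(b)-y(a)]^++(R-\omega)[y(a)-y(b)]^+.
\]
We have $\phi(a,a)=0$. Since $\omega\ge\frac12$ and $R-\omega\ge\alpha$, we also have $\phi(a,b)\ge\alpha\theta/(16K)=2\kappa/\theta$ for $a\ne b$. Direct substitution gives
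\begin{align*}
\E\,\tilde c(y(b),X_t,A_t)&=\tfrac12R\theta+\tfrac R2\Prob(X_t=\star)+\E[\omega y(A_t)+\phi(A_t,b);X_t\in Q],\\
\tfrac R2\Prob(X_{t+1}=\star)&=\tfrac14R\theta+\E[\kappa\ell_{A_t}(X_t)-\omega y(A_t);X_t\in Q].
\end{align*}
On summing over time, the terms $\omega y(A_t)$ cancel. For every policy and every $\mathbf a$,
\begin{equation}\label{eq:cancel}
\sum_{t<n}\E\,\tilde c(y(a_t),X_t,A_t)
=\tfrac34R\theta n+\sum_{t<n}\E[\kappa\ell_{A_t}(X_t)+\phi(A_t,a_t);X_t\in Q]+O(1).
\end{equation}

We claim that the policy $A_t=a_t$ minimizes the sum on the right. Let $f_t$ be its cost-to-go for that sum, with $f_n=0$. Every transition law puts mass $\theta$ on $\{\star,\circ\}$, and $f_t(\star)=f_t(\circ)$. Hence $\spn(f_t)\le2\kappa+(1-\theta)\spn(f_{t+1})$, and so $\spn(f_t)\le2\kappa/\theta$. A one-step deviation in $Q$ saves at most $2\kappa+(1-\theta)2\kappa/\theta=2\kappa/\theta$, and it pays at least this much through $\phi$. Thus $f_t$ solves the dynamic programming recursion, which proves the claim. Under this policy the law of $X_t$ restricted to $Q$ is $(1-\theta)z_t$. The minimum is therefore $\kappa(1-\theta)\sum_{t<n}z_t\ell_{a_t}$.

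For an arbitrary policy, choose $a_t$ with $y(a_t)=\VaR(C_t)$. Then \eqref{eq:cancel} proves the inequality $\ge$ in \eqref{eq:sim}. The policies $A_t=a_t$ and \eqref{eq:RU} prove the reverse inequality. For a stationary policy $d$, apply \eqref{eq:cancel} to the constant sequence with $y(a)=\VaR^d$. This gives $\CVaR^d\ge\frac34R\theta+\kappa(1-\theta)\Phi(a,a,\dots)$, with equality when $d$ always uses $a$.
\end{proof}

A probabilistic automaton has an initial law $e$, stochastic matrices $N_a$, an acceptance vector $f$ with entries in $\{0,1\}$, and a cutpoint $\lambda\in[0,1]$. It is undecidable whether some word $v$ satisfies $eN_vf>\lambda$, where $N_v$ is the product of the matrices along $v$. This holds even for certain fixed numbers of states and letters \cite{BC}. The next proof uses a reset letter, as is usual for blind MDPs \cite{MHC,CLSZ}.

\begin{theorem}\label{thm:undec}
It is undecidable whether a given $d\in\mathcal D_0$ is globally optimal. This remains true for certain fixed $S$ and $A$, when all transition probabilities are positive and $d$ is known to be optimal among stationary policies.
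\end{theorem}

\begin{proof}
Take an automaton with state set $Q'$. We may assume $ef\le\lambda$, since this can be checked. Let $Q=Q'\times\{+,-\}$, let $z_0$ be uniform, and let $\theta=(1-\alpha)/2$. Add a letter $\#$ to the alphabet.

Under each letter, the next state is uniform with probability $\frac12$. Otherwise, an original letter $a$ applies $N_a$ and keeps the sign, while $\#$ draws a state from $e$ and gives it the sign $+$. Original letters cost $0$, and $\ell_\#(j,\pm)=\pm(\lambda-f(j))$.

Put $\xi_t=z_t(\cdot,+)-z_t(\cdot,-)$ and $\chi=(1-\theta)/2$. Then $\xi_0=0$. An original letter $a$ maps $\xi$ to $\chi\xi N_a$, and $\#$ maps it to $\chi e$. So the first $\#$ costs $0$. Each later $\#$ costs
\[
\chi^{|v|+1}(\lambda-eN_vf),
\]
where $v$ is the word read since the preceding $\#$. If no word has $eN_vf>\lambda$, then $\Phi\ge0$. If $v$ is such a word, then repeating $\#v$ gives $\Phi<0$.

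Constant sequences have $\Phi\ge0$, with equality for each original letter. Let $d$ always use one original letter. By Lemma~\ref{lem:sim}, $d$ is a best stationary policy, and it is globally optimal exactly when no such word $v$ exists.
\end{proof}

\noindent\textbf{Remark 3.} It follows that \eqref{eq:test} cannot be truncated at any length computable from the MDP. No decidable modification of the local equation is both necessary and sufficient for global optimality.
\medskip

For the running time we use the following \emph{vector sum problem}. Its input consists of nonempty lists $L_1,\dots,L_N\subset\mathbb Z^m$, with $K$ vectors in total and entries bounded in absolute value by $W\ge1$. The question is whether there are $v_j\in L_j$ with $\sum_jv_j=0$.

\begin{lemma}\label{lem:sum}
Given a vector sum instance and $0<\theta\le(1-\alpha)/2$, one can construct in polynomial time an MDP with $m+6$ states and a number $\Delta>0$ satisfying
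\[
1/\Delta=O\big(KN^4m^3W^2\theta^{-3}(1-\theta)^{-2N}\big).
\]
If the instance has a solution, then $\rho\le\frac34R\theta$. Otherwise, $\rho\ge\frac34R\theta+\Delta$. All stationary policies are ergodic, and $\gamma\le1-\theta/4$.
\end{lemma}

\begin{proof}
We build a blind system whose letters are the pairs $(j,v)$ with $v\in L_j$. Its state set has two parts, $Q_1=\{0,\dots,m\}$ and a three-element set $Q_2$. The law $z_0$ gives mass $\frac12$ to each part, uniformly. Every matrix preserves the parts. Write $z',z''$ for the two conditional laws.

The first part stores a partial sum. Put
\[
\lambda=(1-\theta)^2,\qquad
\zeta=\frac{\theta}{m(m+1)W},\qquad
x(k)=z'(k)-\frac1{m+1}\quad(1\le k\le m).
\]
Let $\chi_1=0$ and $\chi_j=1-\theta$ for $j>1$. The row of $M_{(j,v)}$ at $i\in Q_1$ is
\[
\chi_j\delta_i+\frac{1-\chi_j}{m+1}(1,\dots,1)+\frac{\zeta\lambda^j}{1-\theta}\Big(-\sum_kv(k),\,v(1),\dots,v(m)\Big).
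\]
This is a probability vector, because $1-\chi_j\ge\theta$ and the last term has entries at most $\theta/(m+1)$ in absolute value. One step of the blind system maps $x$ to $\lambda\mathbf 1_{j>1}x+\zeta\lambda^jv$. Charge the letter
\[
f_1=|v|^2+2\cdot\mathbf 1_{j>1}\,\zeta^{-1}\lambda^{1-j}\langle v,x\rangle.
\]
This is affine in $z'$. On the whole simplex its absolute value is at most $F=mW^2+2mW\zeta^{-1}\lambda^{-N}$.

Call consecutive letters $(1,v_1),\dots,(N,v_N)$ a \emph{block}. After the $j$th letter of a block, $x=\zeta\lambda^j(v_1+\dots+v_j)$. The charges $f_1$ over a block therefore add up to $|v_1+\dots+v_N|^2$.

The second part enforces the order of the lists. For the letter $(j,v)$, let $s=(j\bmod N)+1$ be the index expected next. Give all rows in $Q_2$ the law
\[
\Big(\frac{s}{2N},\ \frac{s^2}{2N^2},\ 1-\frac{s}{2N}-\frac{s^2}{2N^2}\Big).
\]
At each time $t\ge1$, the currently expected index $s$ and its square are fixed affine functions of $z''$, with coefficients $O(N^2)$. We can thus charge a letter of index $j$ an affine function $f_2$ of $z''$ that equals $2N(F+1)(j-s)^2$ for $t\ge1$.

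Both parts keep mass $\frac12$. Hence $f_1+f_2=\Lambda z\ell_{(j,v)}$ for vectors $\ell_{(j,v)}\in[-1,1]^Q$ and a common $\Lambda=O(N^3F)$.

If a solution exists, repeating its block gives $\Phi=0$. Suppose that none exists, so that every block has $\sum f_1\ge1$. Cut any sequence of $n$ letters just before each letter with an unexpected index. Each piece consists of blocks and fewer than $2N$ other letters. Each of those letters has $f_1-1/N\ge-(F+1)$. Each piece except the first begins with a charge $f_2\ge2N(F+1)$, which covers this deficit. The total charge is therefore at least $n/N$ minus a constant independent of $n$. Thus $\Phi\ge1/(N\Lambda)$. Apply Lemma~\ref{lem:sim} and take $\Delta=\kappa(1-\theta)/(N\Lambda)$.
\end{proof}

The exponential time hypothesis (ETH) excludes $2^{o(n)}$-time algorithms for 3-SAT with $n$ variables. Its strong form (SETH) states that no single $\eta>0$ allows $k$-SAT to be solved in time $O(2^{(1-\eta)n})$ for every $k$. We use two known consequences for Subset Sum with $n$ items and target $Y$.
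\begin{itemize}
\item Under SETH, for every $\eta>0$ there is $\delta>0$ such that Subset Sum cannot be solved in time $O(Y^{1-\eta}2^{\delta n})$ \cite{ABHS}.
\item Under ETH, instances with $Y=2^{O(n)}$ cannot be solved in time $2^{o(n)}$. This follows from the sparsification lemma \cite{IPZ} and the usual reduction from 3-SAT, which uses two items and one digit per variable and per clause.
\end{itemize}
Let $I$ denote the bit length of an MDP.

\begin{theorem}\label{thm:lower}
Consider approximating $\rho$ within $\epsilon$ in MDPs whose stationary policies are all ergodic.
\begin{enumerate}
\item[(a)] Under SETH, for every fixed $S\ge7$ and $0<\eta<\frac12$, no algorithm runs in time $(IH)^{O(1)}\epsilon^{-(S/2-3-\eta)}$.
\item[(b)] Under ETH, no algorithm runs in time $I^{O(1)}\exp(o(\log^2(1/\epsilon)))$, even if $\gamma\le1-(1-\alpha)/8$.
\end{enumerate}
\end{theorem}

\begin{proof}
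Take positive items $s_1,\dots,s_n\le Y$ and an integer $m\ge1$. Let $b=\lceil(Y+1)^{1/m}\rceil$. Write $\mathrm{dig}(s)$ for the vector of $m$ base-$b$ digits of $s$, least significant first, and $e_k$ for the unit vectors. Form the lists
\[
\{0,\mathrm{dig}(s_i)\}\ \ (i\le n),\qquad
\{-\mathrm{dig}(Y)\},\qquad
\{t(e_{k+1}-be_k):t=0,\dots,n\}\ \ (k<m).
\]
A subset with sum $Y$ gives a zero vector sum: choose for each $t$ the corresponding carry, which is at most $n$. Conversely, applying the form $v\mapsto\sum_kb^{k-1}v(k)$ to a zero vector sum gives a subset with sum $Y$. We may take $W=nb$.

(a) Let $m=S-6$, $N=n+m$ and $\theta=(1-\alpha)/(2N)$. Then $K=O(n)$ and $(1-\theta)^{2N}\ge\frac14$. Lemmas~\ref{lem:sum} and~\ref{lem:span} give
\[
I\le(n\log(2Y))^{O(1)},\qquad H=O(n),\qquad 1/\Delta\le n^{O(1)}Y^{2/m}.
\]
With $\epsilon=\Delta/3$, the supposed algorithm solves Subset Sum in time $(n\log(2Y))^{O(1)}Y^{1-2\eta/m}$. This contradicts SETH.

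(b) Let $Y=2^{O(n)}$, $m=\lceil\sqrt n\rceil$ and $\theta=(1-\alpha)/2$. Divide the item lists into at most $m$ groups of at most $m$ lists. Replace each group by the list of its possible sums. Now $N\le2m$, while $K$, $W$, $I$ and $1/\Delta$ are all $2^{O(\sqrt n)}$. Taking $\epsilon=2^{-C\lceil\sqrt n\rceil}$ for a sufficiently large constant $C$ would solve Subset Sum in time $2^{o(n)}$.
\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Long-Run Mean-CVaR Optimization}

For $\beta\ge0$, consider the time average of $\CVaR(C_t)+\beta\,\E C_t$. Its pseudo cost is $\tilde c+\beta c$, which lies in $[0,R+\beta]$ and is $R$-Lipschitz in $y$. The proofs of Theorems~\ref{thm:bellman}--\ref{thm:algo} use only such bounds and the representation \eqref{eq:RU}. These theorems therefore hold for mean-CVaR, with $R+\beta$ in place of $R$ in the bounds. The same is true of the next theorem.

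\subsection{Computation Without Ergodicity}

Global approximation remains possible when Assumption~\ref{ass} fails. This contrasts with general blind MDPs \cite{MHC}.

\begin{theorem}\label{thm:multi}
There is an algorithm that, given any finite MDP, a law $\nu$ and $\epsilon\in(0,1)$, computes $\rho(\nu)$ within $\epsilon$ and a deterministic finite-memory policy $u$ with $\CVaR^u(\nu)\le\rho(\nu)+\epsilon$. For a fixed MDP with $S\ge3$ and any $\eta>0$, it can be implemented in $O(\epsilon^{-S-\eta})$ operations.
\end{theorem}

The policy first steers the process into suitable closed classes, with suitable phases, and then acts periodically. The proof is in the Appendix.

\section{Numerical Example}\label{sec:example}

A machine is either working, at cost $0$, or broken, at cost $1$. A working machine breaks with probability $0.9$. A broken machine stays broken with probability $0.9$ under \emph{wait} and $0.1$ under \emph{repair}. Let $\alpha=\frac12$.

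If the machine is broken with probability $x$, the one-period CVaR is $\min\{2x,1\}$. The next value of $x$ is $0.9$ under wait and $0.9-0.8x$ under repair. Every stationary policy has steady-state $x\ge\frac12$, and hence long-run CVaR $1$. Alternating wait and repair makes $x$ alternate between $0.9$ and $0.18$. Its value is $(1+0.36)/2=0.68$.

This is globally optimal by Theorem~\ref{thm:bellman}(c), since
\[
h'(x)=\min\{2x-0.68,\ 0.32,\ 1.44-1.6x\}
\]
satisfies
\[
0.68+h'(x)=\min\{2x,1\}+\min\{h'(0.9),\,h'(0.9-0.8x)\}.
\]
Indeed, the last minimum equals $\min\{0,1.12-1.6x\}$ on $[0,1]$.

The policy $d$ that always waits has $\pi^d=(0.1,0.9)$, $\VaR^d=1$ and $g^d=0$. It passes \eqref{eq:test} for both words of length one, so it satisfies the local equation. It fails at length two, where $\pi^dT_1T_00=1.36<2$.

\section{Discussion and Conclusion}\label{sec:concl}

The local theory of \cite{XG} has a global counterpart. The optimality equations hold in every finite MDP, and the optimum over all policies can be computed to any accuracy. In ergodic MDPs, a period of order $H/\epsilon$ suffices, while exact optimality is undecidable.

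Some questions remain. The running-time lower bounds are conditional, and for fixed $S$ they leave an additive gap of $7/2$ in the exponent. We do not know whether the exponent $S$ in Theorem~\ref{thm:multi} is necessary for multichain MDPs. It would also be useful to learn the periodic policies of Theorem~\ref{thm:algo} from a sample path.

\section*{Appendix}

\noindent\textbf{Proof of Lemma~\ref{lem:dev} for an arbitrary finite MDP.}
Throughout, $O(1)$ denotes a quantity bounded in terms of the MDP and $\alpha$ only.

\medskip\noindent\emph{Step 1: end components.}
An end component \cite{deAlfaro} is a nonempty set of state-action pairs whose transitions stay among its states and whose transition graph is strongly connected. Maximal end components have disjoint state sets. Call a pair \emph{internal} if it belongs to one of them, and \emph{external} otherwise. Let $E$ be the set of states with an internal action.

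Give reward $1$ to external pairs and $0$ to internal pairs. Every recurrent class of a stationary policy is an end component, so the optimal average reward is $0$ in every state. The classical multichain optimality equations \cite[Chapter 9]{Puterman} then give a vector $\varphi$ with
\[
\mathbf 1_{(i,a)\text{ external}}+\sum_jp(j|i,a)\varphi(j)\le\varphi(i)\qquad\text{for all }i,a.
\]
Hence, for all policies and initial laws,
\begin{equation}\label{eq:ext}
\sum_{t\ge0}\Prob\big((X_t,A_t)\text{ is external}\big)\le\spn(\varphi).
\end{equation}

Partition $E$ into the cyclic classes of the graphs of the maximal end components. There is a permutation $\sigma$ of these classes such that every internal action moves class $k$ into class $\sigma k$. Let $d^\circ$ choose uniformly among internal actions on $E$, and arbitrarily elsewhere. Choose $m$ and $\delta>0$ such that $\sigma^m$ is the identity and $(P^{d^\circ})^m(i,j)\ge\delta$ whenever $i,j$ lie in the same class.

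A superscript $\circ$ will refer to the MDP on $E$ with only internal actions. We keep the threshold set $\mathbb C$. The first argument in Lemma~\ref{lem:span} applies within each class. It shows that every $g\in\bigcup_n\Gamma_n^\circ$ varies by at most $H^\circ=mR/\delta$ on each class. Write $\underline g(k)=\min_{i\in k}g(i)$. For such a $g$ and a word $w$ of length $n$, \eqref{eq:DP} gives
\begin{equation}\label{eq:split}
0\le\underline{T_w^\circ g}(k)-\underline{T_w^\circ0}(k)-\underline g(\sigma^nk)\le H^\circ.
\end{equation}

For a law $\lambda$ on the classes, let $W_n(\lambda)=\min_{g\in\Gamma_n^\circ}\lambda\underline g$. If $n,n'$ are multiples of $m$, then \eqref{eq:split} gives
\[
W_n+W_{n'}\le W_{n+n'}\le W_n+W_{n'}+H^\circ.
\]
Apply Fekete's lemma to $W_n$ and to $W_n+H^\circ$. It gives $\bar\rho(\lambda)\in[0,R]$ with
\begin{equation}\label{eq:fekete}
W_n(\lambda)\le n\bar\rho(\lambda)\le W_n(\lambda)+H^\circ
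\qquad\text{whenever }m\mid n.
\end{equation}

\medskip\noindent\emph{Step 2: the limiting class.}
When $X_t\in E$, let $Z_t$ be the image under $\sigma^{-t}$ of the class of $X_t$. Internal actions preserve $Z_t$. By \eqref{eq:ext}, $Z_t$ is almost surely eventually equal to some $Z_\infty$. Define the matrix
\[
L^u(i,k)=\Prob^u(Z_\infty=k\mid X_0=i).
\]
Let $\mathcal U_0$ be the finite set of policies that observe $X_0$ and then follow a deterministic Markov policy of period $m$.

Every $L^u$ lies in the polytope $\mathcal L=\mathrm{conv}\{L^{u'}:u'\in\mathcal U_0\}$. To see this, fix a matrix $\psi$. For each $i$, the sum $\sum_kL^u(i,k)\psi(i,k)$ is the average reward in the MDP with state $(X_t,t\bmod m)$ and reward $\psi(i,Z_t)$, taken as $0$ outside $E$. That MDP has an optimal deterministic stationary policy. Thus every linear function of $L^u$ is maximized in $\mathcal U_0$, and the claim follows by separation.

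Triangulate $\mathcal L$ using its vertices. The barycentric coordinates are continuous and piecewise affine. They give Lipschitz functions $x_{u'}:\mathcal L\to[0,1]$ with
\begin{equation}\label{eq:bary}
\sum_{u'\in\mathcal U_0}x_{u'}(L)=1,\qquad
\sum_{u'\in\mathcal U_0}x_{u'}(L)L^{u'}=L.
\end{equation}
Put $\rho_0(\nu)=\min_{u'\in\mathcal U_0}\bar\rho(\nu L^{u'})$. We will show that $\rho=\rho_0$ and $V_n=n\rho_0+O(1)$.

\medskip\noindent\emph{Step 3: the upper bound.}
Let $u'\in\mathcal U_0$, let $n$ be a positive multiple of $m$, and let $g=T_w^\circ0\in\Gamma_n^\circ$ have greedy rules $d_0,\dots,d_{n-1}$. Under $u'$, the process $(X_0,X_t,t\bmod m)$ is a finite Markov chain. Let $\tau$ be the time at which it first enters a recurrent class. Then $\E\tau=O(1)$. By \eqref{eq:ext}, $u'$ uses only internal pairs from time $\tau$ on. Hence $Z_\tau$ has law $\nu L^{u'}$.

Consider the policy that follows $u'$ before $\tau$ and uses $d_{t\bmod n}$ at each time $t\ge\tau$. Bound its CVaRs using the periodic repetition of the thresholds $w$. Within any block $[jn,(j+1)n)$, the expected remaining pseudo cost from a time $t\ge\tau$ is $(T_{w'}^\circ0)(X_t)$ for a suffix $w'$ of $w$. By \eqref{eq:split} and nonnegativity of the costs, this is at most $\underline g(Z_\tau)+H^\circ$. The total CVaR of the block is therefore at most
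\begin{equation}\label{eq:block}
\nu L^{u'}\underline g+H^\circ+R\,\E[\tau-jn]^+.
\end{equation}

By \eqref{eq:fekete}, we can choose $u'$ and $g$ with $\nu L^{u'}\underline g\le n\rho_0(\nu)$. Taking $j=0$ gives $V_n(\nu)\le n\rho_0(\nu)+O(1)$. This extends to all $n$ because $V_n$ is nondecreasing in $n$. Averaging over $j$ and then letting $n\to\infty$ gives $\rho\le\rho_0$.

\medskip\noindent\emph{Step 4: the lower bound.}
Fix $u$, $\nu$ and $n$, and put $y_t=\VaR(C_t)$. Define
\[
v_t=T_{y_t}^\circ\cdots T_{y_{n-1}}^\circ0,\qquad v_n=0,\qquad
b_t(k)=\underline{v_t}(\sigma^tk)-\underline{v_{t+1}}(\sigma^{t+1}k).
\]
By \eqref{eq:split}, $0\le b_t\le R+H^\circ$. Let $e_t(i)=v_t(i)-\underline{v_t}(k)$ for $i$ in class $k$, and let $e_t=0$ outside $E$. Then $0\le e_t\le H^\circ$. If $(X_t,A_t)$ is internal, the definition of $v_t$ gives
\[
\tilde c(y_t,X_t,A_t)\ge b_t(Z_t)+e_t(X_t)-\E[e_{t+1}(X_{t+1})\mid X_t,A_t].
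\]
If the pair is external, the same inequality holds with $-H^\circ$ in place of $b_t(Z_t)$. Taking expectations, summing and using \eqref{eq:ext}, we obtain
\begin{equation}\label{eq:low}
\sum_{t<n}\CVaR(C_t)\ge\sum_{t<n}\E[b_t(Z_t);(X_t,A_t)\text{ internal}]-O(1).
\end{equation}

Let $u_t$ follow $u$ before time $t$ and $d^\circ$ from time $t$ on, and put $L_t=L^{u_t}\in\mathcal L$. Couple each $u_t$ with $u$ up to the state $X_t$. If $u$ uses an internal pair at time $t$, then $u_t$ and $u_{t+1}$ both have limiting class $Z_t$. Applying \eqref{eq:ext} to each initial state gives
\[
\sum_t\|L_{t+1}-L_t\|=O(1).
\]
For the same reason, the sum on the right of \eqref{eq:low} equals $\sum_{t<n}\nu L_tb_t+O(1)$. Now \eqref{eq:bary} yields
\begin{equation}\label{eq:weights}
\sum_{t<n}\CVaR(C_t)\ge n\rho_0(\nu)+\sum_{u'\in\mathcal U_0}\sum_{t<n}x_{u'}(L_t)\big(\nu L^{u'}b_t-\rho_0(\nu)\big)-O(1).
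\end{equation}

Fix $u'$ and write $\lambda=\nu L^{u'}$, $x_t=x_{u'}(L_t)$ and $a_t=\lambda b_t-\rho_0(\nu)$. If $s\le s'\le n$ are multiples of $m$, then \eqref{eq:split} and \eqref{eq:fekete} give
\[
\sum_{s\le t<s'}\lambda b_t
=\lambda(\underline{v_s}-\underline{v_{s'}})
\ge W_{s'-s}(\lambda)
\ge(s'-s)\rho_0(\nu)-H^\circ.
\]
Also $a_t\ge-R$. Hence the sum of $a_t$ over \emph{any} interval of times is at least $-(H^\circ+2mR)$.

For $z\in(0,1)$, let $N(z)$ be the number of maximal intervals in $\{t<n:x_t>z\}$. Counting their left endpoints gives
\[
\int_0^1N(z)\,dz=x_0+\sum_{t<n-1}[x_{t+1}-x_t]^+=O(1),
\]
because $x_{u'}$ is Lipschitz and $(L_t)$ has bounded variation. Therefore
\[
\sum_{t<n}x_ta_t=\int_0^1\sum_{t<n:\,x_t>z}a_t\,dz\ge-(H^\circ+2mR)\int_0^1N(z)\,dz\ge-O(1).
\]
Substituting into \eqref{eq:weights} proves $V_n(\nu)\ge n\rho_0(\nu)-O(1)$. In particular $\rho\ge\rho_0$. Together with Step~3, this proves the lemma. \qed

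\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:multi}.}
The classes, the numbers $m$ and $H^\circ$, and the matrices $L^{u'}$ for $u'\in\mathcal U_0$ are computable by finite graph and Markov chain calculations. None of them depends on $\epsilon$.

Let $n$ be the least multiple of $m$ with $n\ge4H^\circ/\epsilon$. Run $n$ iterations of the loop in Algorithm~\ref{algo} on the internal MDP. As before, $F_{G_n}\le V_n^\circ+n\epsilon/2$. For a law $\lambda$ on the classes, choose a law $\mu$ on $E$ with these class masses. Then \eqref{eq:fekete} gives
\[
\min_{g\in G_n}\lambda\underline g\le F_{G_n}(\mu)\le W_n(\lambda)+H^\circ+n\epsilon/2\le n\bar\rho(\lambda)+H^\circ+n\epsilon/2.
\]
Choose $(u',g)\in\mathcal U_0\times G_n$ minimizing $\nu L^{u'}\underline g$, and return the policy $u$ of Step~3. It is deterministic and has finite memory. By \eqref{eq:block},
\[
\rho(\nu)\le\CVaR^u(\nu)\le\frac{\nu L^{u'}\underline g+H^\circ}{n}\le\rho(\nu)+\epsilon.
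\]
The fraction is the required estimate of $\rho(\nu)$.

All generated vectors have entries in $[0,nR]$, so an $\epsilon/(2nR)$-kernel is a valid pruning. For a fixed MDP this precision has order $\epsilon^2$. Each of the $O(1/\epsilon)$ iterations thus takes $O(\epsilon^{-(S-1)-\eta})$ operations. \qed

\end{document}
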